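\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{conjecture}{Conjecture}

\newcommand{\const}{\mathscr C}
\newcommand{\Sy}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\Iss}{Iss}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Err}{Err}

\title{On the worst-case error of Roverato's formula\\
for $G$-Wishart normalising constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roverato conjectured a formula that reduces any $G$-Wishart normalising
constant to the one with identity scale matrix. Wong, Moffa and Kuipers
refuted it for the cycle of length four and identified it, formally, as a
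saddle-point approximation. We prove that it fails for every non-chordal
graph and every shape parameter $\delta>0$, and we find the exact minimum,
over such graphs, of the largest factor by which it underestimates. We then
bound its error uniformly in the scale matrix. For $\delta\ge2$, the largest
logarithmic error over graphs with $n$ vertices and at most $m\ge n$ edges is
$m\log(1+n^2/(n\delta+m))$ up to absolute constants, and we obtain the leading
constant when $n\ll m\ll n^2$ and $\delta\ge\sqrt m$. In particular, the
formula is uniformly accurate if and only if $\delta\gg nm$.
\end{abstract}

\section{Introduction}

Let $G$ be a graph with $n$ vertices and $m$ edges. Write $\Sy^n_{++}$ for the
cone of positive definite matrices, and $\Sy(G)$ for the space of symmetric
matrices whose off-diagonal entries vanish at the non-edges of $G$. Under the
conjugate prior, the marginal likelihood of the Gaussian graphical model on $G$
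is determined by a ratio of two \emph{$G$-Wishart normalising constants}
\[
 \const_G(\delta,D)=\int_{\Sy(G)\cap\Sy^n_{++}}
 \det(K)^{\beta}e^{-\tr(KD)/2}\dd K,
 \qquad \delta>0,\quad D\in\Sy^n_{++}.
\]
Here and throughout, $\beta=(\delta-2)/2$ and $\gamma=(n+\delta-1)/2$.

A \emph{hole} is an induced cycle of length at least four, and a graph without
holes is \emph{chordal}. For chordal graphs the constant depends on $D$ only
through two determinants \cite{Roverato00,Roverato}. To be precise, the ratio
\[
 R_G(\delta,D):=\frac{\const_G(\delta,D)}
 {2^{n/2}\det(\Iss_G(D^G))^{-1/2}\det(D^G)^{-\beta}\,\const_G(\delta,I_n)}
\]
is then equal to one. (The completion $D^G$ and the Isserlis matrix $\Iss_G$ are
recalled in Section~\ref{sec:form}.) Simulations led Roverato \cite{Roverato}
to propose that chordality is not needed.

\begin{conjecture}[Roverato]
$R_G(\delta,D)=1$ for all $G$, $\delta$ and $D$.
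\end{conjecture}

Wong, Moffa and Kuipers \cite{WMK} disproved this. Using their Fourier
representation \cite{Fourier}, they showed that the conjecture would make an
approximation of Mohammadi, Massam and Letac \cite{MML} exact, which it is not
for the cycle of length four. They also derived a formal expansion of
$\log R_G$ in $1/\gamma$ for fixed $G$ and $D$, computed its first term, and
tested it on graphs with up to twelve vertices.

This leaves open which graphs satisfy the conjecture, and how large the error
can be as $G$ and $D$ vary. General results on high-dimensional Laplace
expansions \cite{KK} do not answer the second question. They need the
dimension, here $n+m$, to be small compared with the large parameter, and the
square of the dimension to be small if only the leading term is kept. A related
Gaussian formula for volumes of spectrahedra is analysed in \cite{DLR}.

Our first result settles the first question, with the best possible gap.

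\begin{theorem}\label{thm:gap}
For every $\delta>0$ and every non-chordal graph $G$ on $n$ vertices,
\[
 \sup_{D}R_G(\delta,D)\ \ge\
 \kappa:=\frac{\Gamma(\gamma)\Gamma(\gamma-1)}{\Gamma(\gamma-\frac12)^2}
 \ \ge\ e^{1/(4\gamma)} .
\]
The supremum equals $\kappa$ when $G$ is the complete graph minus two disjoint
edges. In particular, for each fixed $\delta>0$, we have $R_G(\delta,D)=1$ for
all $D$ if and only if $G$ is chordal.
\end{theorem}

For the second question, let $\Err(n,m,\delta)$ be the supremum of
$|\log R_G(\delta,D)|$ over all $D\in\Sy^n_{++}$ and all graphs with $n$
vertices and at most $m$ edges.

\begin{theorem}\label{thm:order}
Let $\delta\ge2$. For every graph with $n$ vertices and $m$ edges and every $D$,
\begin{equation}\label{eq:uniform}
 |\log R_G(\delta,D)|\le 2(n+m)\log\Big(1+\frac{10n^2}{n\delta+2m}\Big).
\end{equation}
This has the optimal order: there is an absolute constant $c>0$ such that, for
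$4\le n\le m\le\binom n2$,
\[
 c\,m\log\Big(1+\frac{n^2}{n\delta+m}\Big)\le\Err(n,m,\delta)
 \le40\,m\log\Big(1+\frac{n^2}{n\delta+m}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:constant}
Suppose that $m/n\to\infty$, $m/n^2\to0$ and $\delta\ge\sqrt m$. Then
\[
 \Err(n,m,\delta)\sim\frac m2
 \Big[\Big(1+\frac\delta n\Big)\log\Big(1+\frac n\delta\Big)-1\Big].
\]
If also $\delta/n\to\infty$, this reads $\Err(n,m,\delta)\sim nm/(4\delta)$.
\end{theorem}

We first express $R_G$ through integrals over subspaces, and prove
Theorem~\ref{thm:gap} by degenerating the subspace of one graph into that of
another. We then obtain the upper bounds from the functional Santal\'o
inequality, and construct graphs that match them.

\section{The conjecture in terms of subspaces}\label{sec:form}

The \emph{PD-completion} $\Sigma=D^G$ is the unique positive definite matrix
that agrees with $D$ on the diagonal and on the edges and satisfies
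$\Sigma^{-1}\in\Sy(G)$ \cite{Grone}. The \emph{Isserlis matrix} $\Iss_G(\Sigma)$
is indexed by the diagonal positions and the edges, and its $(ij,kl)$ entry is
$\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}$.

We give the symmetric matrices the inner product $\langle X,Y\rangle=\tr(XY)$,
with norm $|X|$, and write $\|X\|$ for the operator norm. Principal submatrices
are denoted by $X_U$, and $x\cdot y=xy^\T+yx^\T$ for vectors $x,y$. For a
subspace $L$ that contains $I=I_n$, put
\[
 F(L)=\int_{L\cap\Sy^n_{++}}\det(K)^\beta e^{-\tr K}\dd K,
\]
where $\dd K$ is now Euclidean volume on $L$. We abbreviate $F(\Sy(G))$ to
$F(G)$. Each edge coordinate contributes a factor $\sqrt2$ to the volume, so
$\const_G(\delta,I)=2^{(n\delta+m)/2}F(G)$.

The subspace $L_D=\Sigma^{1/2}\Sy(G)\Sigma^{1/2}$ contains $I$. The map
$K\mapsto\Sigma^{1/2}K\Sigma^{1/2}$ sends the basis $e_i\cdot e_j$ of $\Sy(G)$
to a basis with Gram matrix $2\Iss_G(\Sigma)$, so it multiplies volumes by
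$(2^{-n}\det\Iss_G(\Sigma))^{1/2}$. As $\tr(KD)=\tr(K\Sigma)$ on $\Sy(G)$, a
change of variables gives
\begin{equation}\label{eq:R}
 R_G(\delta,D)=F(L_D)/F(G).
\end{equation}

Let $\mathcal O(G)$ be the closure, in the Grassmannian, of
$\{M\Sy(G)M^\T: M\text{ invertible}\}$. It is invariant under congruence.

\begin{lemma}\label{lem:limit}
If $L\in\mathcal O(G)$ and $I\in L$, then $\sup_DR_G(\delta,D)\ge F(L)/F(G)$.
\end{lemma}

\begin{proof}
Let $L_j=M_j\Sy(G)M_j^\T\to L$. The orthogonal projection $K_j$ of $I$ on $L_j$
tends to $I$. After replacing $M_j$ by $K_j^{-1/2}M_j$, we may therefore assume
that $I\in L_j$. Then $D_j=M_j^\T M_j$ has its inverse in $\Sy(G)$, and
$M_jD_j^{-1/2}$ is orthogonal, so $F(L_j)=F(L_{D_j})$. Choose orthonormal bases
of the $L_j$ that converge to a basis of $L$. Fatou's lemma gives
$\liminf F(L_j)\ge F(L)$, and we apply Equation~\eqref{eq:R}.
\end{proof}

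\section{Removing and moving edges}

Let $uv$ be an edge of $G$, and let $N_u$ and $N_v$ be the sets of neighbours of
$u$ and $v$ outside $\{u,v\}$. Split $K\in\Sy(G)$ into the block $A$ on the other
vertices, the $2\times2$ block $C$ on $\{u,v\}$, and the off-diagonal block
$B=(b_u,b_v)$. The columns $b_u$ and $b_v$ are supported on $N_u$ and $N_v$. With
$\Omega=A^{-1}$ and $S=C-B^\T\Omega B$, we have
\begin{equation}\label{eq:schur}
 \det(K)^\beta e^{-\tr K}=\det(A)^\beta e^{-\tr A}\;\det(S)^\beta e^{-\tr S}\;
 e^{-b_u^\T\Omega b_u-b_v^\T\Omega b_v}.
\end{equation}
The substitution $C\mapsto S$ has unit Jacobian, and $S$ ranges over all of
$\Sy^2_{++}$.

We draw two consequences. The first says that the approximation of \cite{MML}
errs on one side only. This is due to those authors; we include a proof to cover
all $\delta>0$ and the case of equality that we need. Define the increasing
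function
\[
 g(s)=\Gamma\Big(\frac{\delta+s+1}2\Big)\Big/\Gamma\Big(\frac{\delta+s}2\Big).
\]

\begin{lemma}\label{lem:remove}
With $s=|N_u\cap N_v|$, we have $F(G)\ge\sqrt{2\pi}\,g(s)F(G-uv)$. Equality holds
if every induced path from $u$ to $v$ in $G-uv$ has length two.
\end{lemma}

\begin{proof}
Normalise Equation~\eqref{eq:schur} to a probability density, under which $S$ is
independent of $(A,B)$. Integrating over $S_{22}$ and $\sigma=S_{11}$, the density
of $S_{12}$ at any $x$ is
\[
 f(x)=\frac1{\sqrt\pi\,\Gamma(\beta+\frac32)}
 \int_0^\infty\sigma^\beta e^{-\sigma-x^2/\sigma}\dd\sigma
 =\frac1\pi\int_{\mathbb R}\frac{e^{2itx}}{(1+t^2)^{(\delta+1)/2}}\dd t ,
\]
where we used $e^{-x^2/\sigma}=\sqrt{\sigma/\pi}\int e^{-\sigma t^2+2itx}\dd t$.
Removing $uv$ imposes $S_{12}=-b_u^\T\Omega b_v$, so
$F(G-uv)/F(G)=2^{-1/2}\,\Ex f(b_u^\T\Omega b_v)$.

Given $A$, the variable $2b_u^\T\Omega b_v$ is distributed as
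$\sum_j\rho_j\xi_j\xi_j'$. Here the $\xi_j,\xi_j'$ are independent standard
normals, and the $\rho_j$ are the canonical correlations between the parts of an
$N(0,\Omega)$ vector indexed by $N_u$ and by $N_v$. Hence
\[
 \frac{F(G-uv)}{F(G)}=\frac1{\sqrt2\,\pi}\int_{\mathbb R}
 (1+t^2)^{-(\delta+1)/2}\;\Ex\prod_j(1+\rho_j^2t^2)^{-1/2}\dd t .
\]
Exactly $s$ of the $\rho_j$ equal one. Dropping the others gives the inequality.

Under the condition on paths, $N_u\cap N_v$ separates $N_u\setminus N_v$ from
$N_v\setminus N_u$ in $G-\{u,v\}$. Otherwise a shortest connection that avoids it
would extend to an induced path from $u$ to $v$ of length at least three. By the
global Markov property of $N(0,\Omega)$, the dropped $\rho_j$ are then zero.
\end{proof}

The \emph{Kelmans transformation} \cite{Kelmans} produces the graph $G_{u\to v}$
by replacing the edge $uw$ with $vw$ for every $w\in N_u\setminus N_v$. The limit
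in the next proof is the usual way of realising such a shift as a degeneration,
familiar from the theory of algebraic shifting \cite{HH}.

\begin{lemma}\label{lem:move}
For every edge $uv$, we have $F(G_{u\to v})\ge F(G)$ and
$\mathcal O(G_{u\to v})\subseteq\mathcal O(G)$.
\end{lemma}

\begin{proof}
Integrating Equation~\eqref{eq:schur} over $B$ produces the factor
\[
 \pi^{(|N_u|+|N_v|)/2}(\det\Omega_{N_u}\det\Omega_{N_v})^{-1/2}.
\]
The transformation only replaces $(N_u,N_v)$ by $(N_u\cap N_v,N_u\cup N_v)$. The
first claim thus follows from Koteljanskii's inequality \cite[Section~7.8]{HJ},
\[
 \det\Omega_{N_u\cap N_v}\det\Omega_{N_u\cup N_v}\le\det\Omega_{N_u}\det\Omega_{N_v}.
\]

For the second claim, let $M$ send $e_u$ to $e_v+\varepsilon e_u$ and fix the
other coordinate vectors. A basis of $M\Sy(G)M^\T$ is obtained from the standard
basis of $\Sy(G)$ by replacing $e_u\cdot e_w$ with
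$(e_v+\varepsilon e_u)\cdot e_w$ for $w\in N_u\setminus N_v$ only. Letting
$\varepsilon\to0$ shows that $\Sy(G_{u\to v})\in\mathcal O(G)$, and
$\mathcal O(G)$ is closed and invariant.
\end{proof}

\section{Every non-chordal graph is a counterexample}

In this section we prove Theorem~\ref{thm:gap}. With $\psi$ the digamma function,
\[
 \log\frac{g(s)}{g(s-1)}=\int_0^{1/2}\!\!\int_0^{1/2}
 \psi'\Big(\frac{\delta+s-1}2+t+t'\Big)\dd t\dd t' .
\]
Since $\psi'$ is decreasing and $\psi'(\gamma)\ge1/\gamma$, it follows that
\begin{equation}\label{eq:kappa}
 \frac{g(s)}{g(s-1)}\ge\frac{g(n-2)}{g(n-3)}=\kappa\ge e^{1/(4\gamma)}
 \qquad(1\le s\le n-2).
\end{equation}

\paragraph{Reduction to an extremal graph.}
Call an edge $ab$ \emph{crossing} if neither of the closed neighbourhoods $N[a]$
and $N[b]$ contains the other. Every edge of a hole is crossing, and a
transformation along a crossing edge strictly increases the sum of the squared
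degrees. Starting from $G$, we perform such transformations for as long as we can
keep the graph non-chordal. We end at a non-chordal graph $H$ for which
$H_{a\to b}$ is chordal whenever $ab$ is crossing.

As $H-\{a,b\}$ is an induced subgraph of $H_{a\to b}$,
\begin{equation}\label{eq:meets}
 \text{every hole of $H$ contains an end of every crossing edge.}
\end{equation}
A transformation along an edge of a hole of length $\ell\ge5$ leaves a hole of
length $\ell-1$. Hence $H$ has a hole $Q$ of length four, say $x,u,v,y$ in cyclic
order.

A \emph{copy} of $u$ is a vertex $u'\notin Q$ for which $x,u',v,y$ is a hole, and
a copy $v'$ of $v$ is defined in the same way. They cannot both exist, since the
hole $x,u,v',y$ would then avoid the crossing edge $u'v$. By symmetry, we may
assume that $u$ has no copy. Put $H'=H_{u\to v}$.

We claim that every induced path from $u$ to $y$ in $H'$ has length two. Suppose
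that $u,z,p,q,\dots$ is a longer one, where $q=y$ is allowed. It avoids the common
neighbour $v$ of its ends. So in $H$ the vertex $z$ is adjacent to both $u$ and
$v$ but not to $y$, and $z\notin Q$. If $p=x$, then $z$ is a copy of $u$.
Therefore $p\notin Q$, and by \eqref{eq:meets} the edge $zp$ is not crossing in
$H$. Since $q\in N[p]\setminus N[z]$, this forces $N[z]\subseteq N[p]$. Thus $p$
is adjacent to $u$ and $v$ in $H$, and so it is still adjacent to $u$ in $H'$.
This contradiction proves the claim.

\paragraph{The gain in the last step.}
Let $s$ and $s'$ be the numbers of common neighbours of $u$ and $y$ in $H$ and in
$H'$. Passing to $H'$ loses the common neighbour $x$ and creates no new one, so
$s'\le s-1$. Also $(H+uy)_{u\to v}=H'+uy$, because $y$ is adjacent to $v$. We
apply in turn the equality in Lemma~\ref{lem:remove}, Lemma~\ref{lem:move}, and
the inequality in Lemma~\ref{lem:remove}:
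\[
 \sqrt{2\pi}\,g(s')F(H')=F(H'+uy)\ge F(H+uy)\ge\sqrt{2\pi}\,g(s)F(H).
\]
By Equation~\eqref{eq:kappa} and Lemma~\ref{lem:move}, we have
$F(H')\ge\kappa F(H)\ge\kappa F(G)$ and $\Sy(H')\in\mathcal O(G)$.
Lemma~\ref{lem:limit} now gives $\sup_DR_G(\delta,D)\ge\kappa$.

\paragraph{Sharpness.}
Let $G$ be the complete graph minus the edges $12$ and $34$. The Fourier
representation of \cite{Fourier}, combined with the form of the conjecture in
terms of absent edges \cite[Section~2]{WMK}, reads
\[
 R_G(\delta,D)=\int_{L_D^\perp}\det(I+iX)^{-\gamma}\dd X\Big/
 \int_{L_I^\perp}\det(I+iX)^{-\gamma}\dd X .
\]
Here $X=\Sigma^{-1/2}(t_1\,e_1\cdot e_2+t_2\,e_3\cdot e_4)\Sigma^{-1/2}$, and the
Isserlis determinant of the absent edges has been absorbed as the Jacobian of
this substitution. The denominator is
\[
 2\Big(\int_{\mathbb R}(1+t^2)^{-\gamma}\dd t\Big)^2
 =2\pi\,\Gamma(\gamma-\tfrac12)^2/\Gamma(\gamma)^2 .
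\]
In the numerator, $X$ has trace zero, at most two positive eigenvalues and at
most two negative ones. The elementary symmetric functions of its eigenvalues
therefore satisfy $E_2=-|X|^2/2$, $E_4\ge0$ and $E_j=0$ for $j>4$. Hence
\[
 |\det(I+iX)|\ge\operatorname{Re}\det(I+iX)=1-E_2+E_4\ge1+|X|^2/2 .
\]
The numerator is thus at most $2\pi/(\gamma-1)$, which gives
$R_G(\delta,D)\le\kappa$ and completes the proof. \qed

\medskip
For the Iris example of \cite{WMK}, where $n=4$ and $\delta=53$, we have
$\log\kappa\approx0.0093$. The three errors tabulated there lie between $0.0015$
and $0.0048$.

\section{A uniform bound on the saddle-point error}

Let $L$ contain $I$ and have dimension $k+1$, and let $L^0$ be its subspace of
matrices with trace zero. For $b\ge0$, put
\[
 Z_b(L)=\int_{L^0}\det(I+Y)_+^b\dd Y ,
\]
where the subscript $+$ means that the integrand is zero unless the matrix is
positive definite. Writing $K=t(I+Y)$ and integrating over $t$ gives, for
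$\delta\ge2$,
\begin{equation}\label{eq:radial}
 F(L)=\frac{\sqrt n\,\Gamma(n\beta+k+1)}{n^{n\beta+k+1}}\,Z_\beta(L),
 \qquad\text{so that}\qquad R_G(\delta,D)=\frac{Z_\beta(L_D)}{Z_\beta(L_I)}.
\end{equation}
The saddle-point value of $Z_b(L)$ is $(2\pi/b)^{k/2}$. Its error is controlled by
the single quantity $\omega=\Ex\|X\|^2$, where $X$ is a standard Gaussian vector in
$L^0$.

\begin{proposition}\label{prop:laplace}
For all $b>0$ and $k\ge1$,
\[
 \Big|\log Z_b(L)-\frac k2\log\frac{2\pi}b\Big|\le
 \eta:=\frac k2\int_0^1\log\Big(1+\frac\omega b\Big(t+\frac2k\Big)\Big)\dd t .
\]
\end{proposition}

We use the functional Santal\'o inequality of Artstein-Avidan, Klartag and Milman
\cite{AKM}, in the form of \cite[Theorem~2]{Lehec}. If $f,h\ge0$ are Borel
functions on $\mathbb R^k$ with $f(x)h(y)\le e^{-\langle x,y\rangle}$ for all $x,y$,
and $f$ has barycentre zero, then $\int f\int h\le(2\pi)^k$.

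\begin{proof}
Both bounds reduce to a lower bound for
\[
 W=\int_{Y\in L^0,\ \|Y\|<1}\det(I-Y^2)^{b/2}\dd Y .
\]
Averaging over $\pm Y$ and using the inequality of arithmetic and geometric means,
we find
\begin{equation}\label{eq:sym}
 \int_{L^0}\det(I-Y)_+^b\,e^{\langle V,Y\rangle}\dd Y\ge W
 \qquad\text{for every }V\in L^0 .
\end{equation}
In particular, $Z_b(L)\ge W$.

A matrix $M$ with positive eigenvalues satisfies $\det M\le e^{\tr M-n}$. Applied
to the product $M=(I+Y)(I-Y'/b)$, this gives
\[
 \det(I+Y)_+^b\,\det(I-Y'/b)_+^b\le e^{-\langle Y,Y'\rangle}\qquad(Y,Y'\in L^0).
\]
The first factor is bounded and has bounded support. Let $\bar Y$ be its
barycentre. The Santal\'o inequality applies to $f(Y)=\det(I+\bar Y+Y)_+^b$ and
$h(Y')=\det(I-Y'/b)_+^b\,e^{\langle\bar Y,Y'\rangle}$, and $\int h\ge b^kW$ by
Equation~\eqref{eq:sym}. Altogether,
\[
 W\le Z_b(L)\le(2\pi/b)^k/W .
\]

It remains to show that $W\ge(2\pi/b)^{k/2}e^{-\eta}$. Let $\Theta=X/|X|$ and
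$\lambda=\|\Theta\|^2$. Since $\Theta$ and $|X|$ are independent,
$\Ex\lambda=\omega/k$. If $t^2\lambda<1$, then each eigenvalue $\mu$ of $\Theta$
satisfies $1-t^2\mu^2\ge(1-t^2\lambda)^{\mu^2/\lambda}$ by Bernoulli's inequality.
Hence $\det(I-t^2\Theta^2)\ge(1-t^2\lambda)^{1/\lambda}$. In polar coordinates the
radial integral is now a beta integral, and using $\psi\le\log$ we obtain
\[
 W\ge\Ex\Big[\Big(\frac\pi\lambda\Big)^{k/2}
 \frac{\Gamma(\frac b{2\lambda}+1)}{\Gamma(\frac b{2\lambda}+1+\frac k2)}\Big]
 \ge\Ex\exp\int_0^{k/2}\log\frac{2\pi}{b+2\lambda(s+1)}\dd s .
\]
The function under the last expectation is convex in $\lambda$. Jensen's
inequality and the substitution $s=kt/2$ finish the proof.
\end{proof}

The estimates for $\omega$ that we need are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:omega}
We always have $\omega\le4n+1$. If $n\to\infty$ and $k=o(n^2)$, then
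$\omega\le(\frac12+o(1))n$, uniformly in $L$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:order}]
We may assume that $G$ is not chordal. Put $d=n+m$, so that $k=d-1\ge4$. By
concavity of the logarithm, $\eta\le\frac k2\log(1+5n/b)$, and therefore
\begin{equation}\label{eq:Zb}
 \Big|\log\frac{Z_b(L_D)}{Z_b(L_I)}\Big|\le d\log\Big(1+\frac{5n}b\Big)
 \qquad\text{for all }b>0 .
\end{equation}
Now fix $b=\beta+d/n=\delta/2+m/n$. The bound in Equation~\eqref{eq:uniform} is
$2d\log(1+5n/b)$.

If $\beta\ge d/n$, then $\beta\ge b/2$, and the bound follows from
Equation~\eqref{eq:Zb} with exponent $\beta$.

If $0\le\beta<d/n$, we compare the two exponents. For $Y\in L^0$ with $I+Y$
positive definite,
\[
 \det(I+Y)\le1,\qquad \det(I+Y/2)\ge\det(I+Y)^{1/2}\ge\det(I+Y),\qquad
 \det(I+Y/2)\ge2^{-n}.
\]
Consequently
\[
 Z_\beta(L)\ge Z_b(L)=2^{-k}\int_{L^0}\det(I+Y/2)_+^b\dd Y\ge4^{-d}Z_\beta(L),
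\]
and so $|\log R_G|\le d\log(1+5n/b)+d\log4$. In this case $b<2d/n\le n+1$, so the
second term is at most the first. This proves Equation~\eqref{eq:uniform}.

With $z=n\delta+2m$, the right-hand side of Equation~\eqref{eq:uniform} is the
product of $2(n+m)/z$ and $z\log(1+10n^2/z)$. Both are non-decreasing in $m$, so
the bound covers all graphs with at most $m$ edges. For $m\ge n$ it is at most
$40m\log(1+n^2/(n\delta+m))$.
\end{proof}

\section{Graphs with the largest error}

Take a path with vertices $0,1,\dots,ar$ and mark the set $U=\{0,r,2r,\dots,ar\}$.
Add $2q$ new vertices, each adjacent to the vertices of $U$ and to no others. The
resulting graph $G(a,r,q)$ has $ar+1+2q$ vertices and $ar+2q(a+1)$ edges.

\begin{proposition}\label{prop:example}
For $G=G(a,r,q)$ and every $\delta>0$,
\[
 \inf_DR_G(\delta,D)\le\prod_{j=0}^{q-1}t_j^{-a},
 \qquad\text{where}\quad t_j=\frac{\delta+2j}{\delta+1+2j/r}.
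\]
The same bound holds after adding isolated vertices.
\end{proposition}

\begin{proof}
Isolated vertices do not change $R_G$ if we extend $D$ by an identity block, so we
ignore them. Take $D=\diag(P,I_{2q})$ with $P^{-1}$ tridiagonal. Then $D^G=D$.

A matrix $K\in\Sy(G)$ consists of a tridiagonal block $A$, a diagonal block $C$,
and a free $(a+1)\times2q$ block $B$ in the rows $U$. With $\Omega=A^{-1}$,
\[
 \det K=\det A\,\det C\,\det(I-C^{-1/2}B^\T\Omega_UBC^{-1/2}),
 \qquad\tr(KD)=\tr(AP)+\tr C .
\]
As for complete bipartite graphs \cite{ULR}, we substitute
$B=\Omega_U^{-1/2}\tilde BC^{1/2}$. The integral over $B$ and $C$ is then a
constant multiple of $\det(\Omega_U)^{-q}$.

The matrix $\Iss_G(D)$ is block diagonal. Its blocks are the Isserlis matrix of
$P$ for the path, $2I_{2q}$, and $2q$ copies of $P_U$. Since the conjecture holds
for the path, we obtain
\[
 R_G(\delta,D)=\frac{J(P)}{J(I)},\qquad
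 J(P)=\Ex\Big(\frac{\det P_U}{\det\Omega_U}\Big)^q ,
\]
where $A$ has density proportional to $\det(A)^\beta e^{-\tr(AP)}$ on the positive
definite tridiagonal matrices.

Write
\[
 A=\tau_0e_0e_0^\T+\sum_{i=1}^{ar}\tau_i(e_i-c_ie_{i-1})(e_i-c_ie_{i-1})^\T .
\]
The determinant is $\prod_{i\ge0}\tau_i$ and the Jacobian is $\prod_{i\ge1}\tau_i$.
Moreover, $\Omega$ is the covariance matrix of an autoregression with
coefficients $c_i$ and innovation variances $1/\tau_i$. Thus
\[
 \det\Omega_U=\tau_0^{-1}V_1\cdots V_a,\qquad
 V_1=\sum_{i=1}^r\tau_i^{-1}(c_{i+1}\cdots c_r)^2 ,
\]
where $V_1$ is the variance of coordinate $r$ given coordinate $0$, and
$V_2,\dots,V_a$ are the same expressions for the later segments. Below, the
$\theta_i$ are gamma variables of shape $(\delta+1)/2$, the $\xi_i$ are standard
normal, and $\tau_0$ is gamma of shape $\delta/2$. All are independent and have
unit scale.

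For $P=I$, the density of $A$ corresponds to $\tau_i=\theta_i$ and
$c_i=\xi_i/\sqrt{2\theta_i}$. The $V_l$ are then independent and identically
distributed, and $V_1\le\Omega_{rr}$. The Schur complement $1/\Omega_{rr}$ can be
used as a coordinate in place of $A_{rr}$, which shows that it is gamma of shape
$\delta/2$. Hence
\[
 J(I)\ge\Ex\tau_0^q\,\prod_{j=0}^{q-1}\Big(\frac\delta2+j\Big)^a .
\]

Next take $P_{ij}=1+\varepsilon^2\min(i,j)$, the covariance of a random walk. Its
inverse is tridiagonal, $\det P_U=(r\varepsilon^2)^a$, and
\[
 \tr(AP)=\tau_0+\sum_{i\ge1}\tau_i\big(\varepsilon^2+(c_i-1)^2P_{i-1,i-1}\big).
\]
So now $\tau_i=\theta_i/\varepsilon^2$ and
$c_i=1+\varepsilon\xi_i/\sqrt{2\theta_iP_{i-1,i-1}}$. As $\varepsilon\to0$, the
ratio $r\varepsilon^2/V_1$ stays below $r\theta_r$ and tends to the harmonic mean of
$\theta_1,\dots,\theta_r$, and likewise for the other segments. We use dominated
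convergence and bound harmonic means by arithmetic means:
\[
 \lim_{\varepsilon\to0}J(P)\le\Ex\tau_0^q\,
 \Big[\Ex\Big(\frac{\theta_1+\dots+\theta_r}r\Big)^q\Big]^a
 =\Ex\tau_0^q\,\prod_{j=0}^{q-1}\Big(\frac{\delta+1}2+\frac jr\Big)^a .
\]
Dividing the two estimates gives the result.
\end{proof}

The error can therefore have either sign for one and the same graph. For example,
$G(1,2,4)$ is the complete bipartite graph $K_{2,9}$, and the bound is
$(\delta+1)(\delta+3)/(\delta(\delta+6))$, which is below one for $\delta>3/2$. The
planar graph $G(1,50,25)$ has $101$ vertices and $150$ edges. At the customary value
$\delta=3$, Roverato's formula can overestimate its normalising constant by a
factor of more than $10^{15}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:order}]
Put $\zeta=n^2/(n\delta+m)$. If $n<64$, we apply Theorem~\ref{thm:gap} to a cycle of
length four together with isolated vertices. This gives
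$\Err\ge1/(4\gamma)\ge1/(64\delta)$, while
$m\log(1+\zeta)\le mn/\delta\le64^3/\delta$.

If $n\ge64$, take $q=\lfloor n/8\rfloor$, $a=\lceil m/(4n)\rceil$ and
$r=\lfloor n/(2a)\rfloor$. Then $a\le\min(m/n,n/6)$, so $r\ge3$ and
$r\ge n^2/(4m)$. The graph $G(a,r,q)$ has at most $n$ vertices and at most
$n/2+n(a+1)/4\le m$ edges.

Since $r\ge2$, we have $t_j\ge1$ for $j\ge1$, and
$t_0t_1t_2t_3\ge\delta(\delta+6)/((\delta+1)(\delta+3))\ge1$. There are at least
$n/32$ indices with $q/2\le j<q$. Each of them satisfies $j\ge4$, $j-1\ge n/64$ and
$2j/r\le m/n$, so that
\[
 t_j-1\ge\frac{j-1}{\delta+1+m/n}\ge\frac\zeta{128}.
\]
Proposition~\ref{prop:example} gives
$\Err\ge\frac{an}{32}\log(1+\zeta/128)\ge128^{-2}\,m\log(1+\zeta)$.
\end{proof}

\section{The leading constant}

We turn to Theorem~\ref{thm:constant}, whose right-hand side is
$\frac m2\Psi(n/\delta)$ with
\[
 \Psi(x)=\int_0^1\log(1+xt)\dd t .
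\]
The function $\Psi$ is increasing, concave and unbounded, and $\Psi(0)=0$. So
$\Psi(x)/x$ is decreasing. As $n/\delta\le n/\sqrt m\to\infty$, it follows that
\begin{equation}\label{eq:small}
 \frac{m^{3/2}}\delta\le\frac{m\,\Psi(n/\delta)}{\Psi(n/\sqrt m)}
 =o\big(m\Psi(n/\delta)\big).
\end{equation}

\paragraph{The upper bound.}
Let $G$ have $m'\le m$ edges, and put $d=n+m'$ and $k=d-1$. We first show that the
saddle-point error at $D=I$ is negligible.

Order the vertices by increasing degree. Then vertex $i$ has $\nu_i\le\sqrt{2m}$
later neighbours. By the formula of Atay-Kayis and Massam \cite{AtayKayis}, $F(G)$
equals $(2\pi)^{m'/2}\prod_i\Gamma((\delta+\nu_i)/2)$ times the expectation of a
variable with values in $[0,1]$. Combining this with repeated use of
Lemma~\ref{lem:remove}, we get
\[
 g(0)^{m'}\le\frac{F(G)}{(2\pi)^{m'/2}\,\Gamma(\beta+1)^n}\le g(\sqrt{2m})^{m'} .
\]
Log-convexity of $\Gamma$ gives $\beta\le g(s)^2\le\beta+1+s/2$. By Stirling's
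formula,
\begin{align*}
 \log F(G)&=n\beta\log(\beta/e)+\tfrac d2\log(2\pi\beta)+O(m^{3/2}/\delta),\\
 \log\frac{\sqrt n\,\Gamma(n\beta+d)}{n^{n\beta+d}}
 &=n\beta\log(\beta/e)+d\log\beta+\tfrac12\log(2\pi/\beta)+O\big(d^2/(n\delta)\big).
\end{align*}
Since $d^2/n=O(m^{3/2})$, Equation~\eqref{eq:radial} yields
\[
 \log Z_\beta(L_I)=\tfrac k2\log(2\pi/\beta)+O(m^{3/2}/\delta).
\]

For $L_D$ we use Proposition~\ref{prop:laplace} with $b=\beta$. Here
$n-1\le k\le(1+o(1))m$, and $\omega/\beta\le(1+o(1))n/\delta$ by
Lemma~\ref{lem:omega}. Therefore
\[
 \eta\le\frac k2\int_0^{1+2/k}\log\Big(1+\frac{\omega t}\beta\Big)\dd t
 \le\frac k2\Big(1+\frac2k\Big)^2\Psi\Big(\frac\omega\beta\Big)
 \le(1+o(1))\frac m2\Psi\Big(\frac n\delta\Big).
\]
All of these estimates are uniform in $G$ and $D$. The upper bound follows from
Equations~\eqref{eq:radial} and \eqref{eq:small}.

\paragraph{The lower bound.}
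Fix $0<\varepsilon<1$ and take $q=\lfloor(1-\varepsilon)n/2\rfloor$,
$a=\lfloor m/n\rfloor-2$ and $r=\lfloor(\varepsilon n-1)/a\rfloor$. All three tend to
infinity. The graph $G(a,r,q)$ has at most $n$ vertices and at most $n(a+2)\le m$
edges. By Proposition~\ref{prop:example},
\begin{align*}
 \Err(n,m,\delta)&\ge a\sum_{j=0}^{q-1}\Big[\log\Big(1+\frac{2j}\delta\Big)
 -\log\Big(1+\frac{1+2j/r}\delta\Big)\Big]\\
 &\ge a(q-1)\,\Psi\Big(\frac{2(q-1)}\delta\Big)-\frac{aq(1+n/r)}\delta .
\end{align*}
The first term is at least $((1-\varepsilon)^2-o(1))\frac m2\Psi(n/\delta)$. For
fixed $\varepsilon$ we have $n/r=O(m/n)$, so the second is $O(m^{3/2}/\delta)$ and is
negligible by Equation~\eqref{eq:small}. Letting $\varepsilon\to0$ completes the
proof. \qed

\section{Conclusions}

Roverato's formula characterises chordal graphs, and it does so at any single value
of $\delta$. For every other fixed graph, Theorems~\ref{thm:gap} and
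\ref{thm:order} show that the largest error over $D$ has order exactly $1/\delta$ as
$\delta\to\infty$. This proves the rate predicted in \cite{WMK}, uniformly in the
scale matrix.

When the graph varies as well, Theorem~\ref{thm:order} shows that
$\Err(n,m,\delta)\to0$ if and only if $\delta/(nm)\to\infty$. In a posterior,
$\delta$ is the prior parameter plus the sample size. A guarantee for all graphs
and all data therefore requires many more than $nm$ observations. Our examples use
nearly singular scale matrices, so they do not conflict with the good accuracy
reported in \cite{WMK} for typical data.

The upper bounds assume $\delta\ge2$, which includes the usual choice $\delta=3$ and
all of its posteriors. We have not determined the worst-case error for
$0<\delta<2$, nor the leading constant outside the range of
Theorem~\ref{thm:constant}.

\appendix
\section{The norm of a Gaussian matrix in a subspace}\label{app}

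Here we prove Lemma~\ref{lem:omega}, using two known estimates. A $p\times p'$
matrix $M$ of independent standard normals satisfies
$\Ex\|M\|\le\sqrt p+\sqrt{p'}$ \cite[Theorem~II.13]{DS}. A centred symmetric
$n\times n$ Gaussian matrix $Y$ satisfies
\begin{equation}\label{eq:free}
 \Ex\|Y\|\le2\sigma+C(v\sigma)^{1/2}(\log n)^{3/4},
\end{equation}
where $\sigma^2=\|\Ex Y^2\|$, $v^2$ is the operator norm of the covariance matrix of
the entries of $Y$, and $C$ is absolute
\cite[Theorem~1.2 and Equation~(1.10)]{BBvH}.

The operator norm is $1$-Lipschitz, so the Gaussian Poincar\'e inequality gives
$\omega\le(\Ex\|X\|)^2+1$. For $p=p'=n$, the matrix $X'=(M+M^\T)/2$ is a standard
Gaussian vector in the space of all symmetric matrices. It is distributed as $X$
plus an independent centred term. By Jensen's inequality, the mean of any seminorm
of $X$ is at most its mean for $X'$. In particular $\Ex\|X\|\le2\sqrt n$, which
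proves the first claim.

For the second claim, let $\Pi$ be the projection on the eigenspaces of $\Ex X^2$
with eigenvalues above $\sqrt k$, and let $\Pi'=I-\Pi$. Since $\tr\Ex X^2=k$, the
rank of $\Pi$ is at most $\sqrt k$. We have
\[
 \|X\|\le\|\Pi X\Pi\|+\|\Pi X\Pi'\|+\|\Pi'X\Pi'\| .
\]
The law of $X'$ is orthogonally invariant, and its off-diagonal entries have
variance $\frac12$. Comparison with $X'$ thus bounds the means of the first two terms
by $2k^{1/4}$ and $(\sqrt n+k^{1/4})/\sqrt2$. For $Y=\Pi'X\Pi'$ we have $v\le1$ and
$\sigma^2\le\|\Pi'(\Ex X^2)\Pi'\|\le\sqrt k$. With Equation~\eqref{eq:free}, this gives
\[
 \Ex\|X\|\le\sqrt{n/2}+O\big(k^{1/4}+k^{1/8}(\log n)^{3/4}\big),
\]
and the remainder is $o(\sqrt n)$ when $k=o(n^2)$. \qed

\end{document}
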